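# Globally Optimal Preferential Structures in Gradient Descent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online learning of a linear function with a constant step size is studied when the target is drawn from a known prior. Mahony and Williamson compared two gradient algorithms for this problem locally, over one averaged step. Here all link functions (mirror maps) are compared over the whole run of the stochastic algorithm. For every prior with a density and finite variance, the least expected cumulative loss is determined to first order and the optimal metric is identified. For a product prior, with the initial weights also drawn from the prior, this metric is the inverse square root of the Stein kernel. If the step size may depend on position, then already for bounded problems in two dimensions no optimal structure exists.

**Keywords:** Gradient descent, link functions, mirror descent, natural gradient, prior knowledge, Stein kernel

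## 1. Introduction

The LMS algorithm and the Exponentiated Gradient (EG) algorithm (Kivinen and Warmuth, 1997) belong to a large family of learning rules that differ in the geometry they place on weight space. Mahony and Williamson (2001) call this geometry a *preferential structure* and derive it from a prior on the target: a product density $p=\prod p_i$ is given the metric $\operatorname{diag}(p_i^2)$. Their main result, Theorem 8, compares this metric with that of a second product density $q$. One small, noise-free, averaged step gains more under the first metric at points where $p<q$ and their condition (60) holds. That condition reverses the arithmetic–geometric mean inequality, so it forces a certain matrix to be a multiple of the identity. A global comparison was left open.

Later work has approached the choice of geometry from several sides. For adversarial data, Srebro et al. (2011) and Gatmiry et al. (2024) obtain regularizers whose worst-case regret is optimal up to a logarithmic and a constant factor respectively. In adaptive filtering, Martin et al. (2002) analyse given metrics for small steps, and Wagner and Doroslovački (2009) optimize the gains one step at a time. Optimization over constant metrics is well understood and leads to square-root rules (Benveniste et al., 1990; Duchi et al., 2011; Khodak et al., 2019). Closest in spirit to our answer is the work of Cui et al. (2024), who show that the preconditioner maximizing the spectral gap of a Langevin sampler is a Stein kernel. We know of no earlier result that determines, for a given prior, the link function of least cumulative loss.

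In this paper the global comparison is carried out. The one-step criterion is replaced by the expected excess loss $R_n$ accumulated over $n$ noisy samples. In fixed dimension and with noise variance $\sigma^2$, we prove that

$$\inf R_n=\big(\sqrt2\,\sigma S+o(1)\big)\sqrt n .$$

The infimum runs over all link functions and constant step sizes. The link may depend on $n$, and it need not be smooth or act coordinatewise. The constant $S$ is the value of a concave maximization problem, whose solution also gives the optimal metric. For a product prior and a start drawn from the prior, $S=\sum_iE\sqrt{\tau_i}$ and the optimal metric is proportional to $\operatorname{diag}(\tau_i^{-1/2})$, where $\tau_i$ is the Stein kernel of $p_i$. Thus LMS corresponds to Gaussian priors, EG to inverse gamma priors and EG$^\pm$ to Student priors. The main work lies in the lower bound, because classical small-step expansions fail for links that vary on the scale of the steady-state fluctuations.

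Section 2 formulates the problem. Section 3 solves a variational problem for the metric, and Section 4 evaluates its solution for product priors. Section 5 connects that problem to the stochastic algorithm. The main theorem is in Section 6 and examples are in Section 7. Section 8 treats geodesic updates and shows that the class of competitors cannot be enlarged to all Riemannian metrics.

## 2. Problem Formulation

In this section the data, the algorithms and the measure of performance are specified.

The learner receives $x_k\in\mathbb R^N$ and $y_k=\langle w_*,x_k\rangle+\eta_k$ for $k\ge0$. The inputs are iid with $Ex_kx_k^T=I$ and $E|x_k|^4<\infty$. The noise is iid with mean zero and variance $\sigma^2\in(0,\infty)$.

The target $w_*$ has a density $p$ with finite second moment and mean $m$. Let $\Omega$ be the interior of the convex hull of its support, so that $m\in\Omega$ and $w_*\in\Omega$ almost surely. The initial estimate $w_0$ has an arbitrary law $p_0$ on $\Omega$ with finite second moment. Inputs, noise, target and initial estimate are independent. A point mass $p_0$ gives a fixed start. The choice $p_0=p$ describes a filter that has converged to one target when a new one is drawn.

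Write

$$e_k=w_*-w_k,\qquad \xi_k=x_k\big(y_k-\langle w_k,x_k\rangle\big)=x_kx_k^Te_k+x_k\eta_k .$$

The expected cumulative excess squared prediction error is

$$R_n=\sum_{k<n}E|e_k|^2 .$$

**Definition 1** *Let $\Phi$ be a closed convex function on $\mathbb R^N$ that is finite on some nonempty open set, and let $s>0$. A* link algorithm *is a recursion*

$$\theta_{k+1}=\theta_k+s\xi_k,\qquad w_k\in\partial\Phi(\theta_k),\tag{1}$$

*where $\theta_0$ is a Borel function of $w_0$ and, for $k\ge1$, $w_k$ is a Borel function of $\theta_k$. Its* potential *is the conjugate $\psi=\Phi^*$. We put $R_n=\infty$ if some $w_k$ with $k<n$ is undefined with positive probability.*

Note that $\theta_k\in\partial\psi(w_k)$. For smooth $\psi$, (1) agrees to first order with natural gradient descent in the metric $G=\nabla^2\psi$ (cf. Raskutti and Mukherjee, 2015). Every product metric $\operatorname{diag}(\phi_i(w^i)^2)$ is such a Hessian.

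The estimates $w_k$ are unchanged if an affine function is added to $\psi$, or if $\psi$ and $s$ are multiplied by the same positive number. Without loss of generality, therefore,

$$s=n^{-1/2}$$

throughout. We use the standard Bregman identity (see, for example, Azizan and Hassibi, 2019). If $\psi(w_*)<\infty$, put

$$D_k=\psi(w_*)-\psi(w_k)-\langle\theta_k,e_k\rangle=\psi(w_*)+\Phi(\theta_k)-\langle\theta_k,w_*\rangle\ge0 .$$

Then

$$D_{k+1}-D_k=-s\langle e_k,\xi_k\rangle+d_k,\qquad d_k:=\Phi(\theta_{k+1})-\Phi(\theta_k)-s\langle w_k,\xi_k\rangle\ge0 .\tag{2}$$

The letter $C$ denotes constants that do not depend on $n$.

## 3. Preferential Structures and Stein Kernels

In this section a cost is assigned to each potential and is minimized. Section 5 shows that this cost governs $R_n/\sqrt n$.

Let $\mathcal C$ be the set of finite convex functions on $\Omega$. Let $\mathcal F$ be the set of smooth convex functions on $\mathbb R^N$ with bounded Hessian. By Alexandrov's theorem, each $\psi\in\mathcal C$ has a second-order Taylor expansion almost everywhere. The resulting Hessian $\nabla^2\psi$ is the density of the absolutely continuous part of the distributional Hessian $D^2\psi$, which is a positive semidefinite matrix of measures (Evans and Gariepy, 1992, Chapter 6).

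For $K\subset\Omega$ compact or $K=\Omega$, and for $\delta\ge0$, define

$$\mathcal T_K(\psi)=\int_K\ \min_{\theta\in\partial\psi(u)}\int_K\big[\psi(w)-\psi(u)-\langle\theta,w-u\rangle\big]p(w)\,dw\ p_0(du),$$

$$\mathcal M_{K,\delta}(\psi)=\frac{\sigma^2}2\int_K\operatorname{tr}\big(\nabla^2\psi(w)+\delta I\big)^{-1}p(w)\,dw .$$

The trace of the inverse of a singular matrix is read as $+\infty$. As $K\uparrow\Omega$ and $\delta\downarrow0$, these quantities increase to the *transient cost* $\mathcal T=\mathcal T_\Omega$ and the *steady-state cost* $\mathcal M=\mathcal M_{\Omega,0}$. This follows from monotone convergence and the compactness of $\partial\psi(u)$. Put

$$\mathcal J=\mathcal T+\mathcal M .$$

For differentiable $\psi$, $\mathcal T(\psi)$ is the expected Bregman divergence between $w_*$ and $w_0$.

**Definition 2** *A Borel field $\tau$ of positive semidefinite matrices is* admissible *if*

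$$E\operatorname{tr}\big(\tau(w_*)\nabla^2f(w_*)\big)\le\mathcal T(f)\qquad\text{for all }f\in\mathcal F.\tag{3}$$

*The supremum of $E\operatorname{tr}\tau(w_*)^{1/2}$ over admissible fields is denoted by $S$.*

When $p_0=p$, we have $\mathcal T(f)=E\langle w_*-m,\nabla f(w_*)\rangle$. Condition (3) is then a one-sided form of the identity that defines a Stein kernel (Stein, 1986; Cui et al., 2024).

We shall use the following identity, valid for positive definite $H$ and symmetric $B$:

$$\operatorname{tr}(B^2H)+\operatorname{tr}H^{-1}-2\operatorname{tr}B=\|H^{1/2}B-H^{-1/2}\|_F^2\ge0 .\tag{4}$$

### 3.1 Sequences of Potentials

**Lemma 3** *Let $\psi_n:\mathbb R^N\to[0,\infty]$ be convex. Suppose that $\limsup_n\inf_B\psi_n<\infty$ for every ball $B$ centred in the support of $p$. Then a subsequence converges locally uniformly on $\Omega$ to a member of $\mathcal C$.*

**Proof** Let $K\subset\Omega$ be compact. There are $\delta>0$ and finitely many support points $a_j$ whose convex hull contains the $\delta$-neighbourhood of $K$. Comparing support functions shows that $K\subset\operatorname{conv}\{a_j'\}$ whenever $|a_j'-a_j|\le\delta$ for all $j$. By convexity, the $\psi_n$ are eventually uniformly bounded on $K$. Since $K$ is arbitrary, they are eventually equi-Lipschitz on each compact set, and the Arzelà–Ascoli theorem applies. ■

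**Lemma 4** *Let $\psi\in\mathcal C$, and let $\psi_n$ be convex and eventually finite on each compact subset of $\Omega$. Let $K\subset\Omega$ be compact and $\delta>0$.*

*(i) If $\psi_n\to\psi$ locally uniformly, then $\liminf\mathcal T_K(\psi_n)\ge\mathcal T_K(\psi)$.*

*(ii) If $D^2\psi_n\to D^2\psi$ as distributions, then $\liminf\mathcal M_{K,\delta}(\psi_n)\ge\mathcal M_{K,\delta}(\psi)$.*

**Proof** (i) For fixed $u\in K$, subgradients $\theta_n\in\partial\psi_n(u)$ are bounded and their limit points lie in $\partial\psi(u)$. Apply Fatou's lemma in $u$.

(ii) Put $B=(\nabla^2\psi+\delta I)^{-1}$. By inner regularity and Lusin's theorem there is a compact $K'\subset K$, with $K\setminus K'$ of arbitrarily small measure, that is null for the singular part of $D^2\psi$ and on which $\sqrt p\,B$ is continuous. Extend this restriction to a continuous symmetric field $\tilde B$ with compact support in $\Omega$.

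The positive measures $\operatorname{tr}(\tilde B^2D^2\psi_n)$ converge weakly to $\operatorname{tr}(\tilde B^2D^2\psi)$. Since $K'$ is closed,

$$\limsup_n\int_{K'}\operatorname{tr}(B^2\nabla^2\psi_n)\,p\le\int_{K'}\operatorname{tr}(B^2\nabla^2\psi)\,p .$$

Using (4) with $H=\nabla^2\psi_n+\delta I$, we obtain

$$\liminf_n\int_{K'}\operatorname{tr}(\nabla^2\psi_n+\delta I)^{-1}p\ge\int_{K'}(2\operatorname{tr}B-\operatorname{tr}B)\,p .$$

Now let the measure of $K\setminus K'$ tend to zero. ■

**Lemma 5** *If $\psi\in\mathcal C$ and $\mathcal T(\psi)<\infty$, there are $f_j\in\mathcal F$ with $\limsup\mathcal T(f_j)\le\mathcal T(\psi)$ and $\nabla^2f_j(w_*)\to\nabla^2\psi(w_*)$ in probability.*

**Proof** Translate so that $m=0$, and subtract an affine function so that $\psi\ge\psi(0)=0$. Let $\psi^*(\theta)=\sup_{w\in\Omega}[\langle\theta,w\rangle-\psi(w)]$. Then

$$\mathcal T(\psi)=E\psi(w_*)+Eb_\psi(w_0),$$

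where

$$b_\psi(u)=\min_{\theta\in\partial\psi(u)}\big[\langle\theta,u\rangle-\psi(u)\big]=\min_{\theta\in\partial\psi(u)}\psi^*(\theta).$$

The set $\{\psi^*\le\lambda\}$ is compact because $0\in\Omega$. Hence

$$\psi_\lambda(w)=\max\{\langle\theta,w\rangle-\psi^*(\theta):\psi^*(\theta)\le\lambda\}$$

is Lipschitz on $\mathbb R^N$. It satisfies $0\le\psi_\lambda\le\psi$, and it equals $\psi$ on any given compact subset of $\Omega$ once $\lambda$ is large.

The conjugate of $\psi_\lambda$ is at most $\lambda$ wherever it is finite, so $b_{\psi_\lambda}\le\lambda$. If $b_\psi(u)\le\lambda$, the minimizing $\theta$ is also a subgradient of $\psi_\lambda$ at $u$, so $b_{\psi_\lambda}(u)\le b_\psi(u)$. Thus $b_{\psi_\lambda}\le b_\psi$ everywhere and $\mathcal T(\psi_\lambda)\le\mathcal T(\psi)$. We may therefore assume that $\psi$ is convex and $L$-Lipschitz on $\mathbb R^N$.

Let $Y$ have a smooth density supported in the unit ball. For fixed $M>0$ and small $r>0$, put

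$$f(w)=E_Y\,\psi(w-Mrw+rY).$$

Then $f\in\mathcal F$ and $|f(w)-\psi(w)|\le Lr(M|w|+1)$. For $\theta\in\partial\psi(u)$ and $u'=u-Mru+rY$, monotonicity of $\partial\psi$ gives $\langle\theta-\nabla\psi(u'),Mu-Y\rangle\ge0$. Hence $\langle\nabla\psi(u'),u\rangle\le\langle\theta,u\rangle+2L/M$, and so

$$\limsup_{r\to0}\mathcal T(f)\le\mathcal T(\psi)+2L/M .$$

Also $\nabla^2f(w)\to\nabla^2\psi(w)$ as $r\to0$ at every point where $\psi$ has a second-order expansion. Indeed, the remainder of that expansion is $o(r^2)$ on the relevant ball, and it is integrated against second derivatives of the density of $rY$, which have $L^1$ norm $O(r^{-2})$. A diagonal choice of the parameters completes the proof. ■

### 3.2 The Optimal Metric

**Lemma 6** *The cost $\mathcal J$ attains its minimum on $\mathcal C$, and $\min\mathcal J=\sqrt2\,\sigma S$. Up to $p$-null sets, exactly one admissible field $\tau_*$ attains $S$. It is positive definite, and every minimizer of $\mathcal J$ has Hessian*

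$$G_*=\frac{\sigma}{\sqrt2}\,\tau_*^{-1/2}\qquad p\text{-almost everywhere}.\tag{5}$$

**Proof** By Lemma 5 and Fatou's lemma, (3) extends to all $\psi\in\mathcal C$. Let $\tau$ be admissible and $\mathcal J(\psi)<\infty$. Applying (4) with $H=\nabla^2\psi(w_*)$ and $B=(2\tau(w_*))^{1/2}/\sigma$ gives

$$\mathcal J(\psi)\ge E\Big[\operatorname{tr}(\tau H)+\frac{\sigma^2}2\operatorname{tr}H^{-1}\Big]\ge\sqrt2\,\sigma\,E\operatorname{tr}\tau^{1/2}.\tag{6}$$

Equality requires $B=H^{-1}$ almost surely.

The infimum of $\mathcal J$ is finite, as the potential $|w|^2$ shows. Take a minimizing sequence normalized by $\psi_n\ge\psi_n(m)=0$, and extend it by $+\infty$ outside $\Omega$. Then $E\psi_n(w_*)\le\mathcal T(\psi_n)$ is bounded, so Lemma 3 applies. By Lemma 4, the limit $\psi$ is a minimizer. Its Hessian $H$ is positive definite $p$-almost everywhere, since $\mathcal M(\psi)<\infty$.

For $f\in\mathcal F$ and $t>0$ we have $\mathcal T(\psi+tf)=\mathcal T(\psi)+t\mathcal T(f)$. Minimality therefore gives

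$$\frac{\sigma^2}2\,E\,\frac{\operatorname{tr}H^{-1}-\operatorname{tr}(H+t\nabla^2f)^{-1}}t\le\mathcal T(f).$$

The integrand is nonnegative. Letting $t\downarrow0$ and using Fatou's lemma shows that $\tau_*=\frac{\sigma^2}2H^{-2}$ is admissible.

Since $\mathcal J(c\psi)=c\,\mathcal T(\psi)+\mathcal M(\psi)/c$ is least at $c=1$, the two costs are equal. Hence

$$\mathcal J(\psi)=\sigma^2E\operatorname{tr}H^{-1}=\sqrt2\,\sigma\,E\operatorname{tr}\tau_*^{1/2}.$$

By (6), $\tau_*$ attains $S$ and $\min\mathcal J=\sqrt2\,\sigma S$. Every pair of a minimizer and a maximizer gives equality in (6), which proves uniqueness and (5). ■

## 4. Product Distributions and Diagonal Metrics

In this section $\tau_*$ is computed for product priors. The optimum is diagonal, although the competing potentials need not be separable.

**Lemma 7** *Let $p_0=p=\prod_ip_i$. Then $\tau_*(w)=\operatorname{diag}(\tau_i(w^i))$, where*

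$$\tau_i(u)=\frac{h_i(u)}{p_i(u)},\qquad h_i(u)=\int_u^\infty(v-m^i)\,p_i(v)\,dv .\tag{7}$$

**Proof** We have $h_i\ge0$. For nondecreasing $C^1$ functions $F$, Tonelli's theorem gives Stein's identity

$$E(w_*^i-m^i)F(w_*^i)=\int h_iF'.\tag{8}$$

Apply it to $\partial_if$ with the other coordinates fixed, and sum over $i$. This shows that $\operatorname{diag}(\tau_i)$ is admissible.

Now let $\tau$ be any admissible field. Test (3) with functions of $w^i$ alone, whose second derivative may be any nonnegative member of $C_c^\infty(\mathbb R)$. By (8), this gives $E[\tau_{ii}(w_*)\mid w_*^i]\le\tau_i(w_*^i)$ almost surely. Since $(\tau^{1/2})_{ii}\le\sqrt{\tau_{ii}}$, Jensen's inequality yields $E\operatorname{tr}\tau^{1/2}\le\sum_iE\sqrt{\tau_i}$. ■

## 5. The Cumulative Loss of Link Algorithms

In this section $R_n/\sqrt n$ is bounded above by $\mathcal J$ for regular potentials, and below by $\mathcal J$ for arbitrary sequences of potentials.

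### 5.1 Regular Potentials

**Lemma 8** *Let $\psi$ be closed and strongly convex on $\mathbb R^N$, and finite and $C^2$ on $\Omega$. Then its link algorithm satisfies $\limsup R_n/\sqrt n\le\mathcal J(\psi)$.*

**Proof** We may assume $ED_0=\mathcal T(\psi)<\infty$. Strong convexity makes $\nabla\Phi$ Lipschitz. Hence each $E|e_k|^2$ is finite and $d_k\le Cs^2|\xi_k|^2$. Since $E\langle e_k,\xi_k\rangle=E|e_k|^2$, summing (2) gives

$$sR_n\le\mathcal T(\psi)+\sum_{k<n}Ed_k\le\mathcal T(\psi)+C(1+s^2R_n).$$

Thus $R_n=O(\sqrt n)$.

Let $k$ be uniform on $\{0,\dots,n-1\}$ and independent of everything else. Then $e_k\to0$ and $\xi_k-x_k\eta_k\to0$ in $L^2$, and $\theta_k\to\nabla\psi(w_*)$ in probability. By the inverse function theorem, $\Phi$ is $C^2$ near $\nabla\psi(w_*)$, with Hessian $\nabla^2\psi(w_*)^{-1}$ at that point. Therefore

$$nd_k-\tfrac12\eta_k^2\,x_k^T\nabla^2\psi(w_*)^{-1}x_k\to0$$

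in probability. The bound $nd_k\le C|\xi_k|^2$ gives uniform integrability, so $\sum_{k<n}Ed_k\to\mathcal M(\psi)$. ■

### 5.2 Steady-State Error for an Arbitrary Link

For a rough potential, the Hessian at the target need not determine the steady-state error. We replace it by the Hessian of a log-partition function. Put $\epsilon=n^{-1/4}$ and $\beta=2/\sigma^2$, and let $v_1,\dots,v_N$ be the coordinate vectors. Define

$$\Lambda(w)=\frac s\beta\log\int e^{\beta(\langle\theta,w\rangle-\Phi(\theta))/s}d\theta,\qquad Q(w)=\sum_i\frac{\psi(w+\epsilon v_i)+\psi(w-\epsilon v_i)-2\psi(w)}{\epsilon^2}.$$

Fix $w$ with $\psi$ finite at all the points $w\pm\epsilon v_i$, and choose $g\in\partial\psi(w)$. Let

$$V(z)=\epsilon^{-2}\big[\Phi(g+\epsilon z)+\psi(w)-\langle g+\epsilon z,w\rangle\big].$$

This function is convex. The Fenchel–Young inequality at $w$ and at $w\pm\epsilon v_i$ gives

$$V\ge V(0)=0,\qquad V(z)\ge|z|_\infty-Q(w).\tag{9}$$

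Let $\pi$ be the probability density proportional to $e^{-\beta V}$. Differentiating $\Lambda$ gives

$$\nabla\Lambda(w)=g+\epsilon E_\pi z,\qquad\nabla^2\Lambda(w)=\beta\operatorname{Cov}_\pi z.\tag{10}$$

Since $V(z/2)\le V(z)/2$, a change of variable gives $E_\pi e^{\beta V/2}\le2^N$. By Jensen's inequality, $V(E_\pi z)\le E_\pi V\le N\sigma^2$. Another use of the Fenchel–Young inequality then yields

$$\psi(w')\ge\psi(w)+\langle\nabla\Lambda(w),w'-w\rangle-sN\sigma^2\qquad\text{for all }w'.\tag{11}$$

Two published results are needed.

**(A)** (Bogachev and Röckner, 1995; see also Bogachev et al., 2015, Section 3.1.) Let $\mu$ be a probability measure on $\mathbb R^N$ and $b\in L^2(\mu;\mathbb R^N)$. Suppose $\int(\Delta F+\langle b,\nabla F\rangle)\,d\mu=0$ for all $F\in C_c^\infty$. Then $\mu$ has a density $\varrho\in W^{1,1}(\mathbb R^N)$, and $\nabla\varrho/\varrho$ is the orthogonal projection of $b$ onto the closure of $\{\nabla F:F\in C_c^\infty\}$ in $L^2(\mu;\mathbb R^N)$.

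**(B)** (Rockafellar and Wets, 1998, Theorems 7.6 and 7.17.) Every sequence of convex functions $V_n$ on $\mathbb R^N$ has a subsequence that epi-converges to a lower semicontinuous convex $V$. This means that $\liminf V_n(z_n)\ge V(z)$ whenever $z_n\to z$, and that $V_n(z_n)\to V(z)$ for some such sequence. If $V$ is proper and its domain has nonempty interior, then $V_n\to V$ pointwise off the boundary of that domain.

**Lemma 9** *For all $L,\delta>0$ there is $n_0$ such that the following holds for $n\ge n_0$. Run any link algorithm with a deterministic target $w$ and a deterministic start. If $sR_n$, $Q(w)$ and $|\theta_0-g|$ are at most $L$, then*

$$s\sum_{k<n}E\big[|e_k|^2;\ |e_k|\le\delta\big]\ge\frac{\sigma^2}2\operatorname{tr}\big(\nabla^2\Lambda(w)\big)^{-1}-\delta.\tag{12}$$

**Proof** Suppose that there are counterexamples along a sequence $n\to\infty$, with associated functions $V_n$. Put $z_k=(\theta_k-g)/\epsilon$ and $\zeta_k=-e_k/\epsilon$. Then

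$$\zeta_k\in\partial V_n(z_k),\qquad z_{k+1}=z_k+\epsilon\xi_k=z_k-\epsilon^2x_kx_k^T\zeta_k+\epsilon x_k\eta_k .$$

Let $\nu_n$ be the law of $(z_k,\zeta_k)$ at a uniformly random time $k<n$. Then $E_{\nu_n}|\zeta|^2=sR_n\le L$.

*Compactness.* We have

$$E|z_{k+1}|^2-E|z_k|^2=-2\epsilon^2E\langle z_k,\zeta_k\rangle+\epsilon^2E|\xi_k|^2 .$$

Sum over $k<n$ and divide by $n\epsilon^2=\epsilon^{-2}$. This gives $2E_{\nu_n}\langle z,\zeta\rangle\le L^2+N\sigma^2+CsL$. By convexity and (9), $\langle z,\zeta\rangle\ge V_n(z)\ge|z|_\infty-L$. Hence $(\nu_n)$ is tight.

Pass to a subsequence along which $\nu_n\to\nu$ weakly and $V_n$ epi-converges to $V$. Then $E_\nu|\zeta|^2\le L$, and $V$ satisfies (9) with $L$ in place of $Q(w)$. Each point in the support of $\nu$ is a limit of points in the graphs of $\partial V_n$. The subgradient inequality passes to the limit by (B), so $\zeta\in\partial V(z)$ holds $\nu$-almost surely.

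*Stationarity.* Let $F\in C_c^\infty$. By Taylor's formula, the conditional expectation of $F(z_{k+1})-F(z_k)$ given the past is

$$\epsilon^2\Big(\frac{\sigma^2}2\Delta F(z_k)-\langle\zeta_k,\nabla F(z_k)\rangle\Big)+O\big(\epsilon^3|\zeta_k|+\epsilon^4|\zeta_k|^2\big)+o(\epsilon^2).$$

The last term is uniform, being bounded by $CE\min(|\epsilon x_k\eta_k|^2,|\epsilon x_k\eta_k|^3)$. Sum over $k$, divide by $n\epsilon^2$, and use the uniform integrability of $|\zeta|$ under $\nu_n$. This gives

$$E_\nu\big[\Delta F(z)-\beta\langle\zeta,\nabla F(z)\rangle\big]=0 .$$

*Identification of the limit.* Apply (A) to the law $\mu$ of $z$, with $b=-\beta E_\nu[\zeta\mid z]$. It follows that $\mu$ has a density $\varrho\in W^{1,1}$. Consequently the interior $U$ of the domain of $V$ is nonempty and carries $\mu$, and $\zeta=\nabla V(z)$ almost surely.

We check that $\nabla V$ lies in the closure appearing in (A). The gradient of any Lipschitz function does so, by cutoff, mollification and bounded convergence. The $j$-Lipschitz envelope $\inf_y[V(y)+j|z-y|]$ has gradient $\nabla V$ almost everywhere on $\{|\nabla V|\le j\}$. Elsewhere on $U$ its gradient is shorter than $\nabla V$. These gradients therefore converge to $\nabla V$ in $L^2(\mu)$.

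By (A), $\nabla\varrho=-\beta\varrho\nabla V$ on $U$. So $\varrho e^{\beta V}$ has zero weak gradient on the connected set $U$, and $\varrho\propto e^{-\beta V}$.

*Conclusion.* Integration by parts gives $E_\nu[\zeta(z-E_\mu z)^T]=\beta^{-1}I$. The Cauchy–Schwarz inequality in an eigenbasis of $\operatorname{Cov}_\mu z$ then gives the Cramér–Rao bound

$$E_\nu|\zeta|^2\ge\frac{\sigma^2}2\operatorname{tr}(\beta\operatorname{Cov}_\mu z)^{-1}.$$

By (B), (9) and dominated convergence, the matrices $\nabla^2\Lambda(w)$ in (10) converge to the positive definite matrix $\beta\operatorname{Cov}_\mu z$. The left side of (12) equals $E_{\nu_n}[|\zeta|^2;\ |\zeta|\le\delta/\epsilon]$, whose lower limit is at least $E_\nu|\zeta|^2$. This contradicts the failure of (12). ■

### 5.3 Arbitrary Sequences of Links

**Lemma 10** *Consider link algorithms with potentials $\psi_n$ such that $sR_n$ is bounded along a sequence $n\to\infty$. After affine functions are added, a subsequence of $(\psi_n)$ converges locally uniformly on $\Omega$. Along any such subsequence, with limit $\psi\in\mathcal C$,*

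$$\liminf sR_n\ge\mathcal J(\psi).$$

**Proof** Let $r_n(w,u)$ be the value of $sR_n$ given $w_*=w$ and $w_0=u$. For $\delta>0$, let $T$ be the first time $k<n$ at which $|e_k|\le\delta$, with $T=n$ if there is none.

*Step 1: convergence.* Fix a compact set of positive $p_0$-measure. Choose $u_n$ in it with $\int r_n(w,u_n)p(w)\,dw\le C$. Normalize $\psi_n$ so that $\psi_n(u_n)=0$ and the algorithm started at $u_n$ has $\theta_0=0$. Then $\psi_n\ge0$.

Fix $a$ in the support of $p$ and $\delta>0$; constants in this step may depend on both. For each $n$, some target $w$ within $\delta$ of $a$ has $r_n(w,u_n)\le C$. For this target and start, $\delta^2sET\le C$. Hence $P(T=n)\to0$, and

$$E|\theta_T|\le sE\sum_{k<T}|\xi_k|\le CsE\sum_{k<T}(1+|e_k|^2)\le C .$$

For large $n$ there is therefore an outcome with $T<n$ and $|\theta_T|\le C$. On it, $|w_T-a|\le2\delta$ and $\psi_n(w_T)\le\langle\theta_T,w_T-u_n\rangle\le C$. Lemma 3 gives a convergent subsequence.

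From now on let $\psi_n\to\psi$, and fix a compact $K\subset\Omega$. For large $n$ the $\psi_n$ are $L_K$-Lipschitz on a fixed neighbourhood of $K$. Take $\delta$ so small that this neighbourhood contains all points within $\delta$ of $K$.

*Step 2: loss away from the target.* Put $X=s\sum_{k<T}\eta_k\langle x_k,e_k\rangle$. Then

$$EX^2\le\sigma^2s^2R_n\to0,\qquad P(T=n)\le R_n/(n\delta^2)\to0 .$$

On $\{w_*,w_0\in K\}$ the divergence $D_0$ is bounded. If also $T<n$, then $D_T\le2L_K\delta$, and (2) gives

$$s\sum_{k<T}\langle x_k,e_k\rangle^2\ge D_0-2L_K\delta-|X| .$$

The left side is always nonnegative and has expectation $sE\sum_{k<T}|e_k|^2$. Moreover $E[D_0;\ w_*,w_0\in K]\ge\mathcal T_K(\psi_n)$. By Lemma 4(i),

$$\liminf s\sum_{k<n}E\big[|e_k|^2;\ |e_k|>\delta\big]\ge\mathcal T_K(\psi)-2L_K\delta.\tag{13}$$

*Step 3: loss near the target.* Let $Q_n$ and $\Lambda_n$ be the functions of Section 5.2 for $\psi_n$. We have $Q_n\ge0$. Multiplying $Q_n$ by a smooth cutoff and moving the second differences onto the cutoff shows that $\int_KQ_n\,dw\le C$. Since $w_*$ has a density, Markov's inequality gives

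$$\lim_{L\to\infty}\limsup_nP\big(w_*\in K,\ \max\{Q_n(w_*),r_n(w_*,w_0)\}>L\big)=0 .$$

On the remainder of $\{w_*,w_0\in K\}$, apply Lemma 9 conditionally, noting that $|\theta_0-g|\le2L_K$. Since $\operatorname{tr}(\nabla^2\Lambda_n+\delta I)^{-1}\le N/\delta$, the exceptional event is negligible as $L\to\infty$. Thus

$$\liminf s\sum_{k<n}E\big[|e_k|^2;\ |e_k|\le\delta\big]\ge p_0(K)\liminf\mathcal M_{K,\delta}(\Lambda_n)-\delta.\tag{14}$$

By (11), the gradients $\nabla\Lambda_n$ are locally bounded and converge to $\nabla\psi$ wherever $\psi$ is differentiable. Hence $D^2\Lambda_n\to D^2\psi$ as distributions. The $\Lambda_n$ are convex, so Lemma 4(ii) bounds the right side of (14) below by $p_0(K)\mathcal M_{K,\delta}(\psi)-\delta$.

Add (13) and (14), let $\delta\downarrow0$, and then let $K\uparrow\Omega$. ■

## 6. Comparing the Global Performance of Learning Algorithms

In this section the preceding results are combined into the main theorem.

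**Theorem 11** *Consider the learning problem of Section 2, with $S$, $\tau_*$ and $G_*$ as in Definition 2 and Lemma 6.*

*(i) With the infimum taken, for each $n$, over all link algorithms and all constant step sizes,*

$$\boxed{\ \lim_{n\to\infty}\frac{\inf R_n}{\sqrt n}=\sqrt2\,\sigma S=\sqrt2\,\sigma\,E\operatorname{tr}\tau_*(w_*)^{1/2}.\ }$$

*(ii) Suppose a sequence of link algorithms, scaled so that $s=n^{-1/2}$, attains this limit. Modulo affine functions, its potentials are relatively compact for locally uniform convergence on $\Omega$. Every limit has Hessian $G_*$ $p$-almost everywhere.*

*(iii) If $p_0=p=\prod_ip_i$, then, with $\tau_i$ given by (7),*

$$S=\sum_iE\sqrt{\tau_i(w_*^i)},\qquad G_*(w)=\frac\sigma{\sqrt2}\operatorname{diag}\big(\tau_i(w^i)^{-1/2}\big).$$

**Proof** Lemmas 10 and 6 show that every sequence of link algorithms has $\liminf R_n/\sqrt n\ge\sqrt2\,\sigma S$. They also show that, for a sequence attaining this value, each limiting potential minimizes $\mathcal J$. This proves the lower bound in (i), and (ii).

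For the upper bound, let $\psi$ minimize $\mathcal J$ and take $f_j$ from Lemma 5. Lemma 8 applies to $f_j+\delta|w|^2/2$. By bounded convergence,

$$\limsup_j\mathcal J\big(f_j+\delta|w|^2/2\big)\le\mathcal T(\psi)+\frac\delta2E|w_*-w_0|^2+\mathcal M(\psi).$$

Letting $\delta\downarrow0$ completes (i). Part (iii) is Lemma 7. ■

**Remark 12** *Adaptive filters are often compared by their transients at equal steady-state error. Applying Lemma 6 to the multiples of $\psi$ gives $\mathcal T(\psi)\mathcal M(\psi)\ge\sigma^2S^2/2$ whenever both costs are finite, with equality for the multiples of a minimizer. So the same metric is optimal for that comparison.*

*Inputs with any positive definite second-moment matrix $\Sigma$, and loss $e_k^T\Sigma e_k$, are also covered. The substitution $w\mapsto\Sigma^{1/2}w$ whitens the inputs and preserves the class of link algorithms.*

## 7. Examples of Optimal Learning Algorithms

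In this section $p_0=p=\prod_ip_i$, where each $p_i$ is continuous and positive on an open interval $I_i$ and vanishes elsewhere. The optimum is then approached by explicit algorithms that need $N$ scalar link evaluations per sample.

**Corollary 13** *For $M>0$, let $\psi_i''=\sigma\,(2\min\{\tau_i,M\})^{-1/2}$ on $I_i$. Extend $\psi_i$ to a closed convex function that is infinite outside $\bar I_i$. The link algorithm with potential $\psi(w)=\sum_i\psi_i(w^i)$ satisfies*

$$\limsup_n\frac{R_n}{\sqrt n}\le\sqrt2\,\sigma S+\frac{\sigma\operatorname{tr}\operatorname{Cov}w_*}{\sqrt{2M}} .$$

*If all $\tau_i\le M$, then $R_n/\sqrt n\to\sqrt2\,\sigma S$.*

**Proof** Lemma 8 applies, and $\mathcal M(\psi)\le\sigma S/\sqrt2$. By (8), $\mathcal T(\psi)=\sum_iE\tau_i\psi_i''$ and $E\tau_i=\operatorname{Var}w_*^i$. Now use

$$\tau_i\min\{\tau_i,M\}^{-1/2}\le\sqrt{\tau_i}+\tau_i/\sqrt M .$$

The last term is unnecessary when $\tau_i\le M$, and Theorem 11 supplies the matching lower bound. ■

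Table 1 lists the result for identically distributed coordinates. The kernels are classical and can be checked from $(\tau_ip_i)'=-(u-m^i)p_i$. The clipping in Corollary 13 continues a link linearly once its slope is large. For the identification of the $\sinh$ link with EG$^\pm$, see Ghai et al. (2020).

| Prior | $p_i(u)\propto$ | $\tau_i(u)$ | Link, up to scaling | Algorithm |
|---|---|---|---|---|
| Gaussian | $e^{-u^2/2}$ | $1$ | $\theta$ | LMS |
| Inverse gamma, $\alpha>2$ | $u^{-\alpha-1}e^{-1/u}$, $u>0$ | $u^2/(\alpha-1)$ | $e^\theta$ | unnormalized EG |
| Student, $\nu>2$ | $(1+u^2)^{-(\nu+1)/2}$ | $(1+u^2)/(\nu-1)$ | $\sinh\theta$ | unnormalized EG$^\pm$ |
| Gamma | $u^{\alpha-1}e^{-u}$, $u>0$ | $u$ | $\max(\theta,0)^2$ | |
| Uniform | $1$ on $(-1,1)$ | $(1-u^2)/2$ | $\sin\theta$, constant beyond $\pm\pi/2$ | |

*Table 1: Priors and their optimal links.*

The gain over LMS can be arbitrarily large. For gamma coordinates, optimally tuned LMS has $\mathcal J=\sqrt2\,\sigma N\sqrt\alpha$, whereas $S=N\,\Gamma(\alpha+\frac12)/\Gamma(\alpha)$. The ratio of the two costs is asymptotic to $(\pi\alpha)^{-1/2}$ in the sparse limit $\alpha\to0$.

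The metric $\operatorname{diag}(p_i^2)$ of Mahony and Williamson is optimal for only one shape of prior. Proportionality to $G_*$ requires $h_i\propto p_i^{-3}$. Together with $h_i'=-(u-m^i)p_i$, this makes $h_i^{4/3}$ a concave quadratic centred at $m^i$. Since $h_i$ vanishes at the ends of $I_i$, it follows that

$$p_i(u)\propto\big(a_i^2-(u-m^i)^2\big)^{-1/4},\qquad|u-m^i|<a_i ,$$

which is a rescaled Beta$(\frac34,\frac34)$ density. If some $I_i$ is unbounded, their metric has infinite steady-state cost, because $\int_{I_i}1/p_i=\infty$.

## 8. Geodesic Steps and Position-Dependent Step Sizes

In this section the geodesic update of Mahony and Williamson is examined for fixed smooth metrics. Assume that $x_k$, $\eta_k$ and the density $p$ are bounded, and that $p$ and $p_0$ are supported in the ball $|w|\le\rho$.

Let $G$ be a smooth Riemannian metric on $\mathbb R^N$, let $a$ be a smooth positive step-size factor, and put $A=aG^{-1}$. Consider

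$$w_{k+1}=\Pi\exp^G_{w_k}\big(sA(w_k)\xi_k\big),\qquad s=n^{-1/2},\tag{15}$$

where $\Pi$ is the Euclidean projection onto the ball of radius $4\rho$. The next lemma is a form of classical averaging (Benveniste et al., 1990).

**Lemma 14** *Let $w(t)$ solve $\dot w=A(w)(w_*-w)$ with $w(0)=w_0$. For (15),*

$$\lim_n\frac{R_n}{\sqrt n}=E\int_0^\infty|w_*-w(t)|^2dt+\frac{\sigma^2}2E\operatorname{tr}A(w_*).\tag{16}$$

**Proof** Condition on $w_*$ and $w_0$; all estimates are uniform in them. Before projection, the step is $sA(w_k)\xi_k+O(s^2)$. The distance $|w_*-w(t)|$ decreases exponentially, so $|w(t)|\le3\rho$. Since $\Pi$ is nonexpansive, $\Delta_k=E|w_k-w(sk)|^2$ satisfies $\Delta_{k+1}\le(1+Cs)\Delta_k+Cs^2$. For fixed $t$, it follows that $s\sum_{k<t/s}E|e_k|^2$ converges to the integral in (16) taken over $[0,t]$.

For the later terms, expand the fourth power and apply Young's inequality. For some $c>0$,

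$$E|e_{k+1}|^4\le(1-2cs)E|e_k|^4+C\big(s^2E|e_k|^2+s^4\big)\le(1-cs)E|e_k|^4+Cs^3 .$$

Hence $E|e_k|^4\le C(e^{-csk}+s^2)$.

Put $W_k=\frac12e_k^TA(w_*)^{-1}e_k$. The projection moves the iterate by $O(s)$, and only when $|e_k|\ge\rho$. Therefore

$$E(W_{k+1}-W_k)=-sE|e_k|^2+\frac{s^2\sigma^2}2\operatorname{tr}A(w_*)+O\big(sE|e_k|^3+s^2E|e_k|+s^3\big).$$

Summing and using the fourth-moment bound gives

$$s\sum_{t/s\le k<n}E|e_k|^2=\frac{\sigma^2}2\operatorname{tr}A(w_*)+O\big(e^{-ct/2}+s^{1/2}+ts\big).$$

Let $n\to\infty$ and then $t\to\infty$. ■

If $a=1$ and $G=\nabla^2\psi$, the Bregman divergence between $w_*$ and $w(t)$ has derivative $-|w_*-w(t)|^2$. The limit (16) is then $\mathcal J(\psi)$. By the proof of Theorem 11, its infimum over smooth Hessian metrics is again $\sqrt2\,\sigma S$.

For their local comparison, Mahony and Williamson scale the step for a product density $q$ by $a\propto q^{1/N}$ (their equation (55)). With that scaling, the global problem has no optimum.

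**Theorem 15** *Let $N\ge2$. Among algorithms (15) with $G=\operatorname{diag}(\phi(w^i)^2)$ and $a=c\prod_i\phi(w^i)^{1/N}$, where $\phi$ is smooth and positive and $c>0$, the infimum of $\lim_nR_n/\sqrt n$ is zero. It is not attained.*

**Proof** The limit (16) is always positive. Let $\mathcal I$ denote the integral in (16). Multiplying $A$ by $c$ divides $\mathcal I$ by $c$ and multiplies the second term by $c$. It therefore suffices to take $c=1$ and make $E\mathcal I$ arbitrarily small while $E\operatorname{tr}A(w_*)\le N+1$.

*Construction.* Choose a translate $\Gamma$ of $\delta\mathbb Z$ that almost surely contains no coordinate of $w_0$. Let $\chi$ be a smooth probability density supported in $[-1,1]$, and set

$$\phi(u)^2=g(u)=1+\frac M\kappa\sum_{v\in\Gamma}\chi\Big(\frac{u-v}\kappa\Big).$$

Call the intervals $[v-\kappa,v+\kappa]$ *teeth*. We let $\kappa\to0$, then $M\to\infty$, then $\delta\to0$, each along a sequence. For $\gamma<1$, the integral of $g^\gamma$ over a tooth tends to zero with $\kappa$. Since $\operatorname{tr}A\le Na$ and $p$ is bounded, $E\operatorname{tr}A(w_*)\le N+o(1)$.

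Write $e=w_*-w$, and change time so that $\dot w^i=e^i/g(w^i)$. Then

$$\mathcal I=\int_0^\infty\frac{|e|^2}a\,dt=\sum_i\int|e^i|\,\frac{g(w^i)}a\,|dw^i| .$$

As $a\ge g(w^i)^{1/(2N)}$, we have $\mathcal I\le\frac12|w_*-w_0|^2+o(1)$ uniformly as $\kappa\to0$. By the reverse Fatou lemma, it is enough to show that the iterated upper limit of $\mathcal I$ is zero for almost every $(w_*,w_0)$. We may assume that no coordinate of either point lies on the grids, and that $w_*^j\ne w_0^j$ for all $j$.

*Times spent in a tooth.* The times at which coordinate $j$ is in a tooth contribute at most

$$4\rho^2\int\frac{g(u)^{1-1/(2N)}}{|w_*^j-u|}\,du,$$

the integral being over the teeth it meets. This tends to zero with $\kappa$. Call the remaining times *free*. Their contribution is $\sum_i\int|e^i|\,|dw^i|$ taken over free times.

*Location of the free times.* Let $v^j_1,\dots,v^j_{l_j}$ be the grid points crossed by coordinate $j$, in order. Put

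$$t_l^j=\sum_{h\le l}|w_*^j-v^j_h|^{-1},\qquad t^j_0=0.$$

Crossing the tooth at $v^j_h$ takes time $M/|w_*^j-v^j_h|+o(1)$ as $\kappa\to0$. The total time spent outside teeth before the last crossing is $O(1)$, uniformly in $M$ and small $\kappa$. So coordinate $j$ is outside the teeth only at times $Mt_l^j+O(1)$ with $l<l_j$, or after time $Mt^j_{l_j}-O(1)$.

For $l\ge1$, $t_l^1$ is a strictly monotone function of $w_*^1$ on each grid cell where it is defined. Since $w_*$ has a density, almost surely $t_l^1\ne t_{l'}^2$ unless $l=l'=0$. Put $\bar t=\min(t^1_{l_1},t^2_{l_2})$. For large $M$, every free time therefore lies in an initial period of length $O(1)$ or in the final period after $M\bar t-O(1)$.

*Cost of the free times.* For large $M$, no tooth is fully crossed in the initial period. Each coordinate moves by at most $2\delta$, so this period contributes at most $4N\rho\delta$.

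Since $|e^i|$ decreases,

$$t\,|e^i(t)|\le\Big|\int_{w_0^i}^{w^i(t)}g\Big|\le2\rho+M(2\rho/\delta+2).$$

At the start of the final period, $|e^i|$ therefore has upper limit at most $(2\rho+2\delta)/(\delta\bar t)$ as $\kappa\to0$ and $M\to\infty$. The free times in that period contribute at most half the value of $|e|^2$ at its start.

The $h$-th last grid point crossed lies within $h\delta$ of the target. Hence

$$\delta\bar t\ge\sum_{h\le\min(l_1,l_2)}\frac1h\to\infty\qquad\text{as }\delta\to0 .$$

Both contributions vanish in the limit. ■

Since (16) depends only on $A$, the same infimum is obtained with a constant step and the metric $G/a$. Letting this metric vary slowly with $n$ gives $R_n=o(\sqrt n)$, which Theorem 11 rules out for every sequence of link algorithms.

## 9. Conclusions

For constant-step learning of a linear function, the best link function for a prior has been determined over the whole trajectory, with its exact first-order loss. The result needs neither a product structure nor a pointwise condition relating the competing algorithms. For product priors and a start drawn from the prior, the gain of each weight should be proportional to the square root of its Stein kernel. In two or more dimensions, general Riemannian metrics can achieve a smaller order of loss, although the construction given here is not a practical design.

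The results are asymptotic in $n$ for fixed $N$, and the compactness argument gives no rate. Explicit error terms, the best order of $R_n$ over all Riemannian metrics, and losses other than the squared loss are left open.
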